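# Bootstrapping neural networks: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bootstrap is a standard way to assess the variability of the weights of a trained neural network. Franke and Neumann showed that the residual and the wild bootstrap reproduce the limit distribution of these weights even if the network is misspecified. We obtain both results, and the limit theorem for the original sample, from one elementary argument. It uses only second moments of the noise. We make explicit an integrability condition which is tacit in the original proof and holds for all square integrable inputs. An example shows that the theorems are false if this condition is omitted.

## 1 Introduction

A feedforward network trained by least squares is a nonlinear regression model, and usually a misspecified one. White (1989) found the normal limit of its estimated weights. Franke and Neumann (1998) split the estimation error into a part caused by the noise and a part caused by the random inputs. They showed that two bootstrap procedures, both started from a uniformly consistent pilot estimate, reproduce the joint limit of the two parts.

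Their proof for the original sample uses moments of all orders on a sequence of grids. It then carries out two Taylor expansions, each with its own remainder and preliminary rate bound. The residual bootstrap is treated by analogy, and the proof for the wild bootstrap is omitted. Completing the analogy means repeating the estimates for a sampling distribution which is random and changes with the sample size.

Later general results do not remove this work. Cheng and Huang (2010) prove bootstrap consistency for M-estimators by empirical process methods, and Spencer and Miller (2022) give uniform laws of large numbers for bootstrap means. Both concern reweightings of the observed data, whereas here new outputs are generated. The inequalities of Kuchibhotla (2018) settle the deterministic part of such problems and leave the random averages to be controlled.

Our proof starts from the following fact. If true errors are resampled in place of residuals, then *unconditionally* each draw has one fixed distribution, and two draws are independent unless their indices coincide. A variance bound for indicator functions therefore gives all the uniform laws of large numbers that we need, for the original sample and both bootstraps at once. The fixed distribution also gives the Lindeberg condition. The pilot estimate is handled by a single inequality, because the relevant part of the squared loss is affine in the output. No grids, higher moments, preliminary rates or empirical process theory are needed. The only limit theorem we quote is that of Lindeberg and Feller.

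The ingredients have their own history. Comparing resampled residuals with resampled errors in mean square goes back to Freedman (1981). The unconditional view of bootstrap averages is developed by Arenal-Gutiérrez et al. (1996) and by Csörgő and Rosalsky (2003). Approximation by simple functions is the usual route to the law of large numbers of Mourier (1953). Linearizing the normal equations is classical; see Jennrich (1969). Our contribution is their combination into one proof, together with the example.

Sections 2 and 3 state the theorems, numbered as in Franke and Neumann (1998). Section 4 gives the example. The proofs are in Section 5.

## 2 The residual bootstrap

Let $(X_t,Y_t)$, $t=1,\dots,N$, be i.i.d. in $\mathbb R^d\times\mathbb R$. Put $m(x)=E(Y_t\mid X_t=x)$ and $\varepsilon_t=Y_t-m(X_t)$. The network function is

$$f(x,\vartheta)=v_0+\sum_{h=1}^H v_h\,\psi(\tilde x'w_h),\qquad \tilde x'=(1,x').$$

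The vector $\vartheta$ of all weights ranges over a compact set $\Theta$, and $\nabla$, $\nabla^2$ denote derivatives with respect to $\vartheta$. Let $\hat\vartheta_N$, $\vartheta_N$ and $\vartheta_0$ minimize over $\Theta$, respectively,

$$\frac1N\sum_{t}(Y_t-f(X_t,\vartheta))^2,\qquad \frac1N\sum_{t}(m(X_t)-f(X_t,\vartheta))^2,\qquad D_0(\vartheta)=E(Y_1-f(X_1,\vartheta))^2 .$$

Here and below any measurable choice of minimizers is allowed. We drop those terms of the original criteria which do not depend on $\vartheta$. The assumptions are as follows.

**(A1)** $m$ is bounded, $\psi\in C^2$, and $\psi,\psi',\psi''$ are bounded.

**(A2)** $\vartheta_0$ is the only minimizer of $D_0$ and is interior to $\Theta$. The matrix $A=\nabla^2D_0(\vartheta_0)$ is positive definite.

**(A3)** $X_1$ has a density $p$, and $\sigma^2(x)=E(\varepsilon_1^2\mid X_1=x)$ is finite.

**(A4′)** $\sigma^2$ is bounded.

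The original assumption (A4) is stronger than (A4′). It also requires that $m$ and $\sigma^2$ be continuous, that $\sigma^2$ be bounded away from zero, and that the noise have bounded conditional moments of every order.

The derivatives of $f$ contain the factors $\tilde x$ and $\tilde x\tilde x'$, so (A1) does not bound them. The estimates of the remainders $R_1$ and $R_2$ in the original proof tacitly require control of these derivatives near $\vartheta_0$. We state this as follows.

**(A0)** For some closed ball $U$ centered at $\vartheta_0$ and interior to $\Theta$, we have $EK(X_1)<\infty$, where
$$K(x)=1+\sup_{\vartheta\in U}\big(|\nabla f(x,\vartheta)|^2+|\nabla^2f(x,\vartheta)|\big).$$

With $f$ and $\nabla f$ evaluated at $(X_1,\vartheta_0)$, put

$$B_1=4E\{\sigma^2(X_1)\nabla f\,\nabla f'\},\qquad B_2=4E\{(m(X_1)-f)^2\nabla f\,\nabla f'\},$$

$$\Sigma_i=A^{-1}B_iA^{-1},\qquad \Sigma=\begin{pmatrix}\Sigma_1&0\\0&\Sigma_2\end{pmatrix}.$$

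**Theorem 1:** *Under (A0)–(A3) and (A4′),*

$$\sqrt N\begin{pmatrix}\hat\vartheta_N-\vartheta_N\\ \vartheta_N-\vartheta_0\end{pmatrix}\xrightarrow{d}\mathcal N(0,\Sigma).$$

The bootstrap starts from a pilot estimate $\hat m_N$ computed from the data.

**(A5)** $\sup_{x\in\operatorname{supp}(p)}|\hat m_N(x)-m(x)|=o_P(1)$.

Put $\hat\varepsilon_k=Y_k-\hat m_N(X_k)$ and $\tilde\varepsilon_k=\hat\varepsilon_k-N^{-1}\sum_j\hat\varepsilon_j$. Draw $X_1^*,\dots,X_N^*$ from the $X_k$ and $\varepsilon_1^*,\dots,\varepsilon_N^*$ from the $\tilde\varepsilon_k$, all independently and with replacement. Set $Y_t^*=\hat m_N(X_t^*)+\varepsilon_t^*$. Let $\hat\vartheta_N^*$, $\vartheta_N^*$ and $\vartheta_0^*$ minimize, respectively,

$$\frac1N\sum_t(Y_t^*-f(X_t^*,\vartheta))^2,\quad \frac1N\sum_t(\hat m_N(X_t^*)-f(X_t^*,\vartheta))^2,\quad \frac1N\sum_t(\hat m_N(X_t)-f(X_t,\vartheta))^2. \tag{1}$$

Let $\mathcal F_N$ be the $\sigma$-field of the data, and let $\beta$ be the bounded Lipschitz metric for weak convergence. We write $V_N\Rightarrow^*\nu$ if $\beta_N=\beta(\mathcal L(V_N\mid\mathcal F_N),\nu)\to0$ in probability. In that case the events $\mathcal X_N=\{\beta_N\le\delta_N\}$ have probability tending to 1 if $\delta_N\to0$ slowly enough. The convergence is then uniform for samples in $\mathcal X_N$, which is the formulation of Franke and Neumann.

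**Theorem 2:** *Assume (A0)–(A3), (A4′) and (A5), and let $\varepsilon_t$ be independent of $X_t$. Then*

$$\sqrt N\begin{pmatrix}\hat\vartheta_N^*-\vartheta_N^*\\ \vartheta_N^*-\vartheta_0^*\end{pmatrix}\Rightarrow^*\mathcal N(0,\Sigma).$$

**Remark.** By (A1), $K(x)\le C(1+|x|^2)$, so (A0) holds whenever $E|X_1|^2<\infty$. For $d=1$ and logistic $\psi$ it holds for every input distribution. Indeed, a hidden unit with slope zero could be traded against $v_0$, contrary to (A2). With nonzero slopes, $K$ is bounded for small $U$.

## 3 The wild bootstrap for input-dependent noise

If the noise depends on the input, each residual has to stay with its own input. Draw pairs $(X_t^*,\hat\varepsilon_t^*)$ with replacement from the $(X_k,\hat\varepsilon_k)$. Independently of everything else, draw i.i.d. multipliers $\eta_t$ from a fixed distribution with mean 0 and variance 1. Put $Y_t^*=\hat m_N(X_t^*)+\eta_t\hat\varepsilon_t^*$, and denote the minimizers of (1) by $\hat\vartheta_N^{WB}$, $\vartheta_N^{WB}$ and $\vartheta_0^{WB}$.

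**Theorem 3:** *Under (A0)–(A3), (A4′) and (A5),*

$$\sqrt N\begin{pmatrix}\hat\vartheta_N^{WB}-\vartheta_N^{WB}\\ \vartheta_N^{WB}-\vartheta_0^{WB}\end{pmatrix}\Rightarrow^*\mathcal N(0,\Sigma).$$

## 4 An example with heavy-tailed inputs

This section shows that (A0) cannot be deleted. It plays no role in the proof of the theorems. The idea is that a tiny change of slope can fit a single remote observation without disturbing the others.

Take $d=H=1$ and $\vartheta=(w_0,w_1,v_0,v_1)$. Let $\Theta$ be the closed ball of radius $1/10$ about $\vartheta_0=(0,1,0,1)$. Let $n$ run through $10^3,10^9,10^{27},\dots$, each term being the cube of the preceding one.

Choose a smooth probability density $\varphi$ on $\mathbb R$ which vanishes outside $[0,1]$ and has $\varphi(1/2)=1$. Choose a smooth odd function $\psi_0$ which equals $\sin$ on $[-2,2]$ and $1$ on $[3,\infty)$. Define the odd activation function $\psi$ and the input density $p$ by

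$$\psi(u)=\psi_0(u)+\sum_n\varphi(u-n^6-n^5)\qquad(u\ge0),$$

$$p=c\,1_{[-1,1]}+\sum_np_n,\qquad p_n(x)=n^{-5}\varphi\big((x-n^6)/n^4\big),$$

where $c>0$ normalizes $p$. Thus $p_n$ puts mass $1/n$ on $G_n=[n^6,n^6+n^4]$. Let the noise be standard normal and independent of the input, and let $\hat m_N=m=f(\cdot,\vartheta_0)$. Then we may take $\vartheta_0^*=\vartheta_0^{WB}=\vartheta_0$.

**Proposition:** *This model satisfies the original assumptions (A1)–(A5), and $\Sigma$ is finite. However, for $T=\hat\vartheta_N$, $\hat\vartheta_N^*$ and $\hat\vartheta_N^{WB}$,*

$$P\big(\sqrt N\,|T-\vartheta_0|\le1/2\big)\to0\quad\text{along }N=n^2.$$

A centered normal distribution gives positive mass to every open ball about the origin. So the conclusions of all three theorems fail in this model.

## 5 Proofs

We treat the three theorems together by writing

$$X_t^*=X_{I_t},\qquad \varepsilon_t^*=\eta_t\,r_{J_t},\qquad Y_t^*=\mu(X_t^*)+\varepsilon_t^*,$$

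with the following choices.

| Theorem | $I_t,\ J_t$ | $\eta_t$ | $\mu$ | $r_k$ | $\mathcal F_N$ |
|---|---|---|---|---|---|
| 1 | $I_t=J_t=t$ | $1$ | $m$ | $\varepsilon_k$ | trivial |
| 2 | independent, uniform on $\{1,\dots,N\}$ | $1$ | $\hat m_N$ | $\tilde\varepsilon_k$ | data |
| 3 | equal, uniform on $\{1,\dots,N\}$ | multipliers | $\hat m_N$ | $\hat\varepsilon_k$ | data |

In the first case the starred sample is the original one, and $\Rightarrow^*$ is ordinary convergence in distribution. We write $E^*=E(\cdot\mid\mathcal F_N)$, while $E$, $o_P$ and $O_P$ refer to all the randomness jointly. Put

$$Z_t=(X_{I_t},\varepsilon_{J_t},\eta_t),\qquad Z=(X_1,\varepsilon_1,\eta_1).$$

In each case the $(Z_t,\varepsilon_t^*)$ are i.i.d. given $\mathcal F_N$, and $E^*(\varepsilon_t^*\mid X_t^*)=0$. The $\mathcal F_N$-measurable variable

$$\rho_N=\sup_{\operatorname{supp}(p)}|\mu-m|+\max_k|r_k-\varepsilon_k|$$

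is $o_P(1)$. It is zero in the first case and at most $3\sup_{\operatorname{supp}(p)}|\hat m_N-m|+|N^{-1}\sum_k\varepsilon_k|$ in the others.

The relation $V_N\Rightarrow^*\nu$ implies $V_N=O_P(1)$ and is preserved by linear maps. It is also unaffected by adding a term $R_N=o_P(1)$, since this changes $\beta_N$ by at most $E^*\min(2,|R_N|)$, which tends to 0 in $L^1$.

**Lemma:** *(a) Let $g$ be a measurable map into a separable Banach space with $E\|g(Z)\|<\infty$. Then $N^{-1}\sum_tg(Z_t)$ and $E^*g(Z_1)$ both converge to $Eg(Z)$ in $L^1$.*

*(b) Let $s$ be a measurable map into $\mathbb R^k$ with $E|s(Z)|^2<\infty$. Then*
$$N^{-1/2}\sum_t\big(s(Z_t)-E^*s(Z_t)\big)\Rightarrow^*\mathcal N\big(0,\operatorname{Cov}s(Z)\big).$$

**Proof:** (a) Condition on the indices instead of the data. Then each $Z_t$ is distributed as $Z$, and $Z_t,Z_u$ are independent if $I_t\ne I_u$ and $J_t\ne J_u$. (In the second case this uses the independence of noise and input.) For $t\ne u$, the probability that $I_t=I_u$ or $J_t=J_u$ is at most $2/N$. Hence, if $g$ is an indicator function,

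$$E\Big(\frac1N\sum_tg(Z_t)-Eg(Z)\Big)^2\le\frac3N .$$

By linearity the averages converge for simple $g$. For general $g$ and $\delta>0$, choose a simple $g_\delta$ with $E\|g(Z)-g_\delta(Z)\|<\delta$. Since each $Z_t$ is distributed as $Z$, replacing $g$ by $g_\delta$ changes both the average and its mean by less than $\delta$ in $L^1$, for every $N$. This proves the first claim. The second follows by applying $E^*$, which is a contraction in $L^1$.

(b) We use the Lindeberg–Feller theorem in the following form (van der Vaart, 1998, Proposition 2.27). Suppose that $\xi_{N1},\dots,\xi_{NN}$ are i.i.d., that $\operatorname{Cov}\xi_{N1}\to\Gamma$, and that $E|\xi_{N1}|^21\{|\xi_{N1}|>\delta\sqrt N\}\to0$ for every $\delta>0$. Then $N^{-1/2}\sum_t(\xi_{Nt}-E\xi_{Nt})\xrightarrow{d}\mathcal N(0,\Gamma)$.

By (a), the conditional covariance matrix of $s(Z_1)$ tends to $\operatorname{Cov}s(Z)$ in probability. The variable $E^*|s(Z_1)|^21\{|s(Z_1)|>N^{1/4}\}$ has mean $E|s(Z)|^21\{|s(Z)|>N^{1/4}\}\to0$, so it tends to 0 in probability. Every subsequence has a further subsequence along which both limits hold almost surely. Along it the Lindeberg–Feller theorem, applied conditionally, gives $\beta_N\to0$ almost surely. ∎

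**Proof of Theorems 1–3:**

(i) *Convergence of the criteria.* Let $\mathbb B$ be the space of continuous functions on $\Theta$ which are $C^2$ on $U$, with norm

$$\|F\|=\sup_\Theta|F|+\sup_U|\nabla F|+\sup_U|\nabla^2F|.$$

This is a separable Banach space. Values on $\Theta$ and derivatives on $U$ are bounded linear maps on it, so they commute with expectations. By (A1), $f_x=f(x,\cdot)$ depends continuously on $x$ as an element of $\mathbb B$, and $\|f_x\|+\|f_x^2\|\le CK(x)$.

Let $\ell(x,y)=f_x^2-2yf_x$, which is the squared loss less $y^2$. For $\lambda\in\{0,1\}$ put

$$\ell_{\lambda t}=\ell\big(X_t^*,\mu(X_t^*)+\lambda\varepsilon_t^*\big),\qquad L_\lambda=\frac1N\sum_t\ell_{\lambda t},\qquad L=E^*\ell_{\lambda 1}.$$

The function $L$ does not depend on $\lambda$, because $\ell$ is affine in $y$ and $E^*(\varepsilon_1^*\mid X_1^*)=0$. Up to additive constants, $L_1$, $L_0$ and $L$ are the three criteria of the theorem in question. Call their minimizers $T_1$, $T_0$ and $\tau$. We must show that $\sqrt N(T_1-T_0,\,T_0-\tau)\Rightarrow^*\mathcal N(0,\Sigma)$.

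Let $g_\lambda(x,e,\eta)=\ell(x,m(x)+\lambda\eta e)$. By (A0) and (A4′), $g_\lambda(Z)$ is integrable in $\mathbb B$. Its mean is $D=D_0-EY_1^2$. Again because $\ell$ is affine in $y$,

$$\ell_{\lambda t}-g_\lambda(Z_t)=c_{\lambda t}\,f_{X_t^*}\quad\text{for a scalar }c_{\lambda t}\text{ with }|c_{\lambda t}|\le2\rho_N(1+|\eta_t|). \tag{2}$$

Part (a) of the Lemma, applied to $g_\lambda$ and to $(1+|\eta|)K(x)$, now gives

$$\|L_1-D\|+\|L_0-D\|+\|L-D\|=o_P(1). \tag{3}$$

(ii) *Linearization.* If $T$ minimizes $F\in\mathbb B$, then $D(T)-D(\vartheta_0)\le2\|F-D\|$. By (3), (A2) and compactness, $T_1$, $T_0$ and $\tau$ therefore tend to $\vartheta_0$ in probability. With probability tending to 1 they are interior to $U$, and then

$$0=\nabla L_\lambda(T_\lambda)=\nabla L_\lambda(\tau)+A_\lambda(T_\lambda-\tau),\qquad A_\lambda=\int_0^1\nabla^2L_\lambda\big(\tau+u(T_\lambda-\tau)\big)\,du. \tag{4}$$

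By (3) and the continuity of $\nabla^2D$, we have $A_\lambda=A+o_P(1)$.

(iii) *The gradients.* We work on the event that $\tau$ is interior to $U$, which belongs to $\mathcal F_N$. There the vectors $\nabla\ell_{\lambda t}(\tau)$ are conditionally i.i.d. with mean $\nabla L(\tau)=0$. For $z=(x,e,\eta)$ put

$$s_\lambda(z)=\nabla g_\lambda(z)(\vartheta_0)=-2\big(m(x)+\lambda\eta e-f(x,\vartheta_0)\big)\nabla f(x,\vartheta_0),$$

$$q_\lambda(z,\vartheta)=|\nabla g_\lambda(z)(\vartheta)-s_\lambda(z)|^2 .$$

On $U$ we have $q_\lambda(z,\cdot)\le C(1+\eta^2e^2)K(x)$, and this bound is integrable. By part (a) of the Lemma in the space $C(U)$, $E^*q_\lambda(Z_1,\cdot)$ converges uniformly, in probability, to a continuous function which vanishes at $\vartheta_0$. Together with (2) this yields

$$E^*|\nabla\ell_{\lambda1}(\tau)-s_\lambda(Z_1)|^2\le8\rho_N^2\,E^*\{(1+|\eta_1|)^2K(X_1^*)\}+2E^*q_\lambda(Z_1,\tau)=o_P(1).$$

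Conditional variances of independent summands add, so Chebyshev's inequality gives

$$\sqrt N\,\nabla L_\lambda(\tau)=S_\lambda+o_P(1),\qquad S_\lambda=N^{-1/2}\sum_t\big(s_\lambda(Z_t)-E^*s_\lambda(Z_t)\big). \tag{5}$$

We have $Es_0(Z)=\nabla D(\vartheta_0)=0$, $E(\eta_1\varepsilon_1\mid X_1)=0$ and $E(\eta_1^2\varepsilon_1^2\mid X_1)=\sigma^2(X_1)$. Hence $(s_1-s_0,\,s_0)(Z)$ has covariance matrix $\operatorname{diag}(B_1,B_2)$. By (4), (5) and part (b) of the Lemma,

$$\sqrt N\begin{pmatrix}T_1-T_0\\T_0-\tau\end{pmatrix}=-\begin{pmatrix}A^{-1}(S_1-S_0)\\A^{-1}S_0\end{pmatrix}+o_P(1)\ \Rightarrow^*\ \mathcal N(0,\Sigma).\qquad∎$$

**Proof of the Proposition:**

(i) *The assumptions.* Only (A2) and the finiteness of $\Sigma$ need proof. Let $\bar f$ be the network with activation $\psi_0$, and let $\vartheta\in\Theta$. On $[-1,1]$ we have $f=\bar f=v_0+v_1\sin(w_0+w_1x)$. On $G_n$ we have $m=1$, $\bar f=v_0+v_1$ and

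$$f-\bar f=v_1\varphi(w_0+w_1x-n^6-n^5),\quad\text{which vanishes if }|\vartheta-\vartheta_0|\le\tfrac1{2n}. \tag{6}$$

In $\Theta$, the identity $v_0+v_1\sin(w_0+w_1x)=\sin x$ on $[-1,1]$ forces $\vartheta=\vartheta_0$. So $\vartheta_0$ is the only minimizer of $D_0$. Moreover,

$$D_0=1+E(\bar f-m)^2+\sum_n\big\{2v_1(v_0+v_1-1)\kappa_{n1}+v_1^2\kappa_{n2}\big\},$$

$$\kappa_{nj}=\frac1{w_1}\int\varphi(u)^j\,p_n\Big(\frac{u+n^6+n^5-w_0}{w_1}\Big)\,du .$$

We have $\kappa_{nj}=O(n^{-5})$, and each differentiation costs at most a factor $O(n^2)$. The series therefore converges in $C^2(\Theta)$. By (6), each of its terms vanishes near $\vartheta_0$.

Thus $D_0$ is $C^2$, and at $\vartheta_0$ its Hessian is $2E\nabla\bar f\,\nabla\bar f'=E\nabla^2(Y_1-f)^2$. This matrix is positive definite, because $\cos x$, $x\cos x$, $1$ and $\sin x$ are linearly independent on $[-1,1]$. Finally, $\nabla f(\cdot,\vartheta_0)$ is bounded on $\operatorname{supp}(p)$, so $\Sigma$ is finite.

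(ii) *The criterion near $\vartheta_0$.* Let $N=n^2$, and use the notation of the table. Put $Q(\vartheta)=\sum_t(Y_t^*-f(X_t^*,\vartheta))^2$, and define $\bar Q$ likewise with $\bar f$. The first two derivatives of $\bar f$ are bounded on $\operatorname{supp}(p)\times\Theta$, and $E^*(\varepsilon_1^*)^2=O_P(1)$. Taylor's formula gives

$$\sup_{|\vartheta-\vartheta_0|\le2/n}|\bar Q(\vartheta)-Q(\vartheta_0)|\le C\Big(1+\Big|\frac1{\sqrt N}\sum_t\varepsilon_t^*\nabla\bar f(X_t^*,\vartheta_0)\Big|+\frac1N\sum_t|\varepsilon_t^*|\Big)=O_P(1). \tag{7}$$

The probability that one of $X_1,\dots,X_N$ lies in some $G_{n'}$ with $n'>n$ is $O(Nn^{-3})$. The probability that two of them lie in $G_n$ within distance 1 of each other is $O(N^2n^{-6})$. Both tend to 0, and we exclude these events. By (6), $Q=\bar Q$ on the ball $|\vartheta-\vartheta_0|\le1/(2n)$. So $Q-Q(\vartheta_0)$ is uniformly $O_P(1)$ on that ball.

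(iii) *A better fit outside the ball.* Call $t$ *single* if $I_u\ne I_t$ and $J_u\ne J_t$ for all $u\ne t$. For a single $t$ with $X_t^*\in G_n$, put

$$\vartheta^{(t)}=\big(0,\ (n^6+n^5+\tfrac12)/X_t^*,\ 0,\ 1\big).$$

Its slope lies in $(1,1+2/n)$. At this parameter, $f-\bar f$ equals 1 at $X_t^*$. It equals 0 at every other $X_u^*$, by the spacing within $G_n$ and by (6) on the earlier intervals. Therefore

$$Q(\vartheta^{(t)})=\bar Q(\vartheta^{(t)})+1-2\varepsilon_t^*. \tag{8}$$

In the three cases, the probability that a given $t$ is single tends to $1$, $e^{-2}$ and $e^{-1}$, respectively. The probability that two given values are both single tends to the square of this limit. By Chebyshev's inequality, at least $N/8$ values of $t$ are single with probability tending to 1.

Given the indices, the corresponding $Z_t$ are independent copies of $Z$. For any $M$, each of them satisfies $X_t^*\in G_n$ and $\eta_t\varepsilon_{J_t}>M$ with probability $c_M/n$, where $c_M>0$. Since $N/n\to\infty$, at least one does so with probability tending to 1. Also $|\varepsilon_t^*-\eta_t\varepsilon_{J_t}|\le|N^{-1}\sum_k\varepsilon_k|=o_P(1)$.

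By (7) and (8), $\min_\Theta Q-Q(\vartheta_0)\to-\infty$ in probability. In view of (ii), with probability tending to 1 no minimizer of $Q$ lies within $1/(2n)=1/(2\sqrt N)$ of $\vartheta_0$. ∎
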